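# A Guarded Beta Kernel Estimator for a Distribution Function with Bounded Support, and the Exact Exponent of Its Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For a cumulative distribution function (CDF) on [0,1] with two continuous bounded derivatives, a well-tuned beta kernel estimator improves on the mean integrated squared error (MISE) of the empirical distribution function (EDF) by a term of order $n^{-4/3}$. At other distributions it can be much worse than the EDF. We construct a data-driven modification whose gain is at least of order $n^{-4/3}$ uniformly over densities with a given bound on the derivative, and of larger order at each fixed one. For all $n$ beyond an absolute constant, its MISE is strictly below that of the EDF at every density bounded by $n^{2^n/4}$. At no distribution on [0,1] does it exceed that of the EDF by more than $n^{-(2/3-o(1))2^n}$. The constant $2/3$ is exact: every estimator with such a uniform gain loses at least $n^{-(2/3+o(1))2^n}$ at some smooth density.

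**Keywords:** Nonparametric estimation, Beta kernel, Second-order risk, Admissibility, Dirichlet process.

## Introduction

Smoothing the EDF $F_n$ can reduce its risk in large samples (1-2). When the support has endpoints, this has been shown for boundary kernels (3), Bernstein polynomials (4) and asymmetric smoothers (5-6). Mansouri, Rastin and Mombeni (7) adapted the beta kernel of Chen (8) to a CDF on [0,1]. To state their result, define the *gain* of an estimator $T$ by

$$\Gamma_F(T)=\frac{V(F)}{n}-E_F\int_0^1(T-F)^2,\qquad V(F)=\int_0^1F(1-F),$$

where $V(F)/n$ is the MISE of the EDF. Their MISE expansion shows that, at a smooth non-uniform $F$, the beta kernel estimator (BTKE) with the optimal, $F$-dependent bandwidth gains $(c_F+o(1))n^{-4/3}$. Second-order minimax gains were studied by Golubev and Levit (9), and larger gains under more smoothness appear in (10-11).

These results concern smooth distributions. Cohen and Kuo (12) proved that the EDF is admissible for integrated squared error over all distributions, so a gain at one distribution forces a loss at another. The situation is different for invariant losses (13-14). For shrinkage estimators of Hilbert space means, which include the EDF, there are risk bounds with polynomially small remainders (15). None of these results determines the loss that must accompany the gain of the BTKE.

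In this paper, we determine it. Let $\mathcal F_L$ be the class of CDFs on [0,1] with a density $f$ that is continuously differentiable on (0,1) and satisfies $|f'|\le L$. With a suitable bandwidth, the BTKE satisfies

$$\liminf_{n\to\infty}\ n^{4/3}\inf_{F\in\mathcal F_L}\Gamma_F(T_n)>0.\tag{1}$$

We construct one estimator that satisfies Eq. (1) for every $L$, has $n^{4/3}\Gamma_F\to\infty$ at each $F\in\bigcup_L\mathcal F_L$, and for large $n$ loses at most

$$\{n^{-4/3}(\log n)^{C}\}^{2^{n-1}}$$

at any distribution (Proposition 1). We then show that every estimator satisfying Eq. (1) for some $L>0$ loses at least this amount with $C$ replaced by $-8$ (Proposition 2).

Several tools are borrowed. Bandwidths are scored by a leave-one-out criterion, as in (16), and combined by exponential weights, as in (17). The use of isolated observations follows Good (18). The lower bound is a quantitative form of the stepwise Bayes reasoning behind (12), with priors built from Dirichlet processes (19-20). The exact exponent requires two further devices: an antisymmetric multiscale correction, and a prior under which a sample without ties is almost exactly i.i.d.

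Throughout, $\ell=\log n$, $h=n^{-1/3}$, $N=n+1$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. The sample size exceeds a sufficiently large absolute constant. We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le\ell^Cv$ for an absolute constant $C$.

## Materials and Methods

### The BTKE and a bias correction

Let $X=(X_1,\dots,X_n)$ be i.i.d. from a CDF $F$ on [0,1]. The following assumption of (7) is needed only for statements about the size of the gain.

**Assumption 1.** $F\in\mathcal F_L$ for some $L<\infty$. In particular, $f\le1+L$.

Let $\zeta_u\sim\mathrm{Beta}(u/b+b^2,(1-u)/b+b^2)$. The BTKE $\hat F_b$ is given by

$$F_n-\hat F_b=\frac1n\sum_{i=1}^na_{b,X_i},\qquad a_{b,y}(u)=1\{y\le u\}-P(\zeta_u\ge y).$$

For $b\le1/2$, the beta moments and Chebyshev's inequality give

$$|E\zeta_u-u|\le b^3,\qquad E(\zeta_u-u)^2\le b,\qquad|a_{b,y}(u)|\le\min\{1,b/(u-y)^2\}.\tag{2}$$

Let $\Pi$ average a function over each of $\lceil1/(\ell^2h)\rceil$ equal subintervals of [0,1]. We use the estimators

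$$\bar F_b=\hat F_b+\Pi(F_n-\hat F_b),\qquad b\in\mathcal B=\{(kh/\ell)^2:k\in\mathbb N,\ 1\le k\le\ell^2\}.$$

Put $B_b=E\hat F_b-F$ and $I(F)=\pi^{-1/2}\int_0^1\sqrt{u(1-u)}f(u)\,du$.

**Lemma 1 (Bias and variance).** Uniformly over $\mathcal F_L$ and $b\in\mathcal B$, we have $\|B_b\|_\infty=O(b)$ and

$$\Gamma_F(\hat F_b)=\frac{\sqrt b}{n}\{I(F)+o(1)\}-\|B_b\|^2,$$

$$\Gamma_F(\bar F_b)\ge\frac{\sqrt b}{n}\{I(F)+o(1)\}-\|B_b-\Pi B_b\|^2.$$

For fixed $F\in\mathcal F_L$, moreover, $\|B_b-\Pi B_b\|=o(b)$.

**Proof.** The first formula is the expansion of (7) with its constant evaluated. Let $\zeta_u'$ be an independent copy of $\zeta_u$. Taylor's formula gives $B_b(u)=EF(\zeta_u)-F(u)=O(b)$ and

$$\begin{aligned}n\operatorname{Var}\hat F_b(u)&=EF(\min\{\zeta_u,\zeta_u'\})-\{EF(\zeta_u)\}^2\\&=F(u)\{1-F(u)\}-\tfrac12f(u)E|\zeta_u-\zeta_u'|+O(b).\end{aligned}$$

The variable $(\zeta_u-u)/\sqrt b$ converges to $N(0,u(1-u))$ in law, together with its second moment. Dominated convergence gives the first formula. It also gives $B_b/b\to u(1-u)f'(u)/2$ in $L^2$, which proves the last assertion.

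With $U=F_n-\hat F_b$, we have

$$\Gamma_F(\bar F_b)-\Gamma_F(\hat F_b)=E\|\Pi U\|^2-2E\langle U,\Pi(F_n-F)\rangle.$$

The first term is at least $\|\Pi B_b\|^2$. The map $y\mapsto(\Pi1_{[y,1]})(u)$ is Lipschitz with constant $O(1/(\ell^2h))$. Also $Ea_{b,X_1}(u)=O(b)$ and $\int|a_{b,y}(u)||y-u|\,dy=E(\zeta_u-u)^2/2$. Hence the covariance term is $O(b/(n\ell^2h))=o(\sqrt b/n)$. ∎

Since $\inf_{\mathcal F_L}I(F)>0$, the BTKE satisfies Eq. (1) when $\sqrt b\sim th$ and $t>0$ is small.

### A leave-one-out formula for the gain

For a list $x$ of points in [0,1], let $x^i$ be the list without its $i$th entry, and let $\operatorname{Av}$ denote the average over $i$. Suppose that $\psi_x$ is a Lipschitz function, depends symmetrically on $x$, and satisfies $\sum_i\psi_x(x_i)=0$. We call it the *potential* of the estimator $T=F_n-\psi_X'$.

Integration by parts gives $\langle\psi_X',F_n-F\rangle=\int\psi_X\,dF$. Therefore, for an i.i.d. sample $Z=(X_0,\dots,X_n)$,

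$$\Gamma_F(T)=EG(Z),\qquad G(z)=\operatorname{Av}\{2\psi_{z^i}(z_i)-\|\psi_{z^i}'\|^2\}.\tag{3}$$

Divide [0,1] into equal *blocks* of length between $\ell^3/n$ and $2\ell^3/n$, and put $\delta=1/(n\ell^5)$. Call a list *good* if both of the following hold:

- Its entries have mutual distances at least $n^{-3}$.
- In each block, at most $\ell$ deletions leave entries with mutual distances at least $\delta$.

Sublists of good lists are good. The *defect* $d(x)$ is the least number of deletions that makes $x$ good. Thus $d(x^i)$ equals $d(x)$ or $d(x)-1$. In the second case we call $i$ *critical*.

**Lemma 2 (Good lists).**

(a) A good list has $\tilde O(nr)$ entries in any interval of length $r\ge1/n$.

(b) A list $x$ has at most $\ell^9d(x)$ critical indices.

(c) If $z$ has $N$ entries and $d(z)\le2\ell$, then at least $N/2$ entries are non-critical and at distance at least $\delta$ from all the others.

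(d) Uniformly over $\mathcal F_L$, $P(Z\text{ is not good})=O(1/n)$.

**Proof.** A good list has at most $3\ell^8$ entries per block, which gives (a).

Fix a smallest deletion set. A critical entry belongs to a pair or a block that violates the definition, and each such pair or block meets the deletion set. The entry therefore lies in, or next to, a block containing a deleted entry. This gives (b).

After at most $d(z)+n/\ell^2$ deletions, the entries are $\delta$-separated within blocks. Only $O(d(z)+n/\ell^2)$ entries are deleted, or within $\delta$ of a deleted entry or of a block endpoint. Together with (b), this gives (c).

The first condition fails with probability $O(1/n)$. A given block receives more than $\ell^4$ observations with probability $O(n^{-2})$. Reveal the observations in order, deleting each one that falls in this block within $\delta$ of an earlier one in the block. While the block holds at most $\ell^4$ observations, each step causes a deletion with conditional probability at most $2(1+L)/(n\ell)$. More than $\ell$ such deletions have probability at most $\{4(1+L)/\ell\}^{\ell}=O(n^{-2})$. Summing over blocks proves (d). ∎

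### The data-driven estimator

Put $h_j=2^{-j}/\lceil1/h\rceil$ for $1\le j\le J$, where $J$ is the last index with $h_J\ge1/n$. Put $h_b=h$ for $b\in\mathcal B$. Define

$$\varphi_b(y,t)=\frac1h\int_0^t(a_{b,y}-\Pi a_{b,y}),\qquad\varphi_j(y,t)=\{c_j(t)|v|-1\}(1-|v|)_+,\quad v=\frac{y-t}{h_j},$$

where $c_j(t)$ is chosen so that $\int_0^1\varphi_j(y,t)\,dy=0$. Both $c_j$ and $h_jc_j'$ are uniformly bounded.

For $\nu\in\mathcal B\cup\{1,\dots,J\}$, let $\xi_{\nu,x}(t)$ be $\sum_i\varphi_\nu(x_i,t)$ minus the constant that makes its sum over the entries of $x$ zero. Then $h^4\xi_{b,X}$ is the potential of $\bar F_b$. Set

$$\gamma_\nu(x)=\operatorname{Av}\xi_{\nu,x^i}(x_i),\qquad s_b(x)=2\gamma_b(x)-h^4\|\xi_{b,x}'\|^2.$$

Let $n_{j,c}$ count the entries of $x$ in the $c$th cell of the grid of mesh $h_j$. Define a roughness penalty and weights by

$$p(x)=\frac1{n^2}\sum_{j,c}\exp\left(\frac{|n_{j,c+1}-n_{j,c}|}{\ell^3\sqrt{nh_j}}\right),\qquad W_b(x)=\frac{e^{-p(x)}e^{\ell^3s_b(x)}}{e^{\ell^2}+\sum_{b'\in\mathcal B}e^{\ell^3s_{b'}(x)}}.$$

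The sum in $p$ runs over pairs of adjacent cells and has at most $2n$ terms. Write $(\xi\wedge\eta)(s,t)=\xi(s)\eta(t)-\eta(s)\xi(t)$, and put

$$\Psi_x=h^4\sum_bW_b(x)\xi_{b,x},$$

$$k_x=h^4\sum_bW_b(x)\Big\{\xi_{b,x}\wedge\xi_{1,x}+\gamma_b(x)\sum_{j=1}^{J-1}\xi_{j,x}\wedge\xi_{j+1,x}\Big\}.$$

Let $T^{(1)}$ be the estimator with potential

$$\psi_x(t)=\begin{cases}\Psi_x(t),&x\text{ good},\\[2pt]-\dfrac1n\displaystyle\sum_{i:\,x^i\text{ good}}k_{x^i}(x_i,t),&\text{otherwise.}\end{cases}\tag{4}$$

The second line is centred, because $k_{x^i}(x_i,\cdot)$ sums to zero over $x^i$ and vanishes at $x_i$. On good samples, $T^{(1)}$ is a convex combination of $F_n$ and the $\bar F_b$. The second line offsets the error caused by switching the smoothing off.

**Lemma 3 (Stability).** Let $x$ be good, with $n-1$, $n$ or $N$ entries and $p(x)\le2\ell^2$. Then

$$\|\xi_{\nu,x}\|_\infty+h_\nu\|\xi_{\nu,x}'\|_\infty\lesssim\sqrt{nh_\nu}\le h^{-1}.\tag{5}$$

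If $x$ has $n$ or $N$ entries and $p(x)\le\ell^2$, then also, for all $i$ and $s$,

$$\gamma_j(x)=1+\tilde O(h),\quad\gamma_b(x)\lesssim1,\quad\gamma_b(x^i)-\gamma_b(x)\lesssim1/n,\quad s_b(x^i)-s_b(x)\lesssim h^2,\tag{6}$$

$$\operatorname{Av}|\xi_{\nu,x^i}(s)-\xi_{\nu,x}(s)|\lesssim h,\qquad\operatorname{Av}|W_b(x^i)-W_b(x)|\lesssim h^2W_b(x).\tag{7}$$

**Proof.** The bound on $p$ gives $n_{j,c+1}-n_{j,c}\lesssim\sqrt{nh_j}$. Let $F_x=n^{-1}\sum_i1_{[x_i,1]}$, and let $H_j$ be the integral of the histogram with heights $n_{j,c}/(nh_j)$. Then $\|H_{j+1}-H_j\|_\infty\lesssim\sqrt{h_j/n}$ and $\|F_x-H_J\|_\infty\lesssim1/n$. The slopes of $H_j$ are $\tilde O(1)$ and change by $\tilde O((nh_j)^{-1/2})$ at each knot. Hence, if $\lambda$ is a slope of $H_j$ at $u$,

$$F_x(t)-F_x(u)-\lambda(t-u)\lesssim\sqrt{h_j/n}\,\{1+(t-u)^2/h_j^2\}.\tag{8}$$

As functions of $y$, both $\varphi_j$ and $h_j\partial_t\varphi_j$ have integral zero, uniformly bounded variation, and support within $h_j$ of $t$. Integration by parts and Eq. (8) give Eq. (5) for $\nu=j$.

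Eq. (2) and Eq. (8) with $j=1$ give $F_x(u)-EF_x(\zeta_u)\lesssim h^2$. Thus $\xi_{b,x}'\lesssim h^{-2}$. Since $\varphi_b(y,\cdot)$ vanishes at the endpoints of the intervals defining $\Pi$, Eq. (5) follows for $\nu=b$.

The same vanishing and Eq. (2) show that $\varphi_b(y,t)\lesssim(1+|y-t|/h)^{-2}$, and this bound also holds for $\varphi_j$. By Lemma 2(a), summing $|\varphi_\nu|$ over $x$ in either argument gives $\tilde O(nh)$. A deletion therefore changes the centring constant by $\tilde O(h)$, and the first part of Eq. (7) follows.

For any list of $r$ entries, direct calculation gives

$$\gamma_\nu(x)=-\frac1r\sum_i\varphi_\nu(x_i,x_i)+\frac1{r(r-1)}\sum_{i\ne i'}\varphi_\nu(x_i,x_{i'}).\tag{9}$$

Since $\varphi_j(t,t)=-1$, this proves the first three parts of Eq. (6). The fourth follows from $\|\partial_t\varphi_b(y,\cdot)\|_1\lesssim1$ and Eq. (5). Here Eq. (5) applies to $x^i$ because a deletion changes $\log p$ by at most $\ell^{-3}$.

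Finally, $|p(x^i)-p(x)|\le1$. A term of $p$ at level $j$ is affected by $\tilde O(nh_j)$ deletions, each changing it by a relative amount $O((nh_j)^{-1/2})$. Thus $\operatorname{Av}|p(x^i)-p(x)|\lesssim\sqrt{nh}/n=h^2$. With Eq. (6), this proves the second part of Eq. (7). ∎

If $p(x)>\ell^2$, all weights at $x$ and at the $x^i$ are at most $e^{-\ell^2/2}$. The other factors in $\Psi$ and $k$ are always bounded by a power of $n$. So for such lists $\Psi$, $k$ and their derivatives are smaller than any power of $1/n$, and we call them *negligible*.

**Lemma 4 (Multiscale identity).** For every good list $x$ of $n$ entries and all $i,s,t$,

$$\|\Psi_x'\|\lesssim h^2,\qquad|k_{x^i}(s,t)|+\|\partial_tk_{x^i}(s,\cdot)\|\lesssim nh^4,$$

$$\operatorname{Av}k_{x^i}(s,x_i)=\Psi_x(s)+\tilde O(h^4).$$

**Proof.** We may assume $p(x)\le\ell^2$. The first two bounds follow from Eq. (5), because the two scales in each product $\xi\wedge\eta$ are comparable.

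The function $h^{-4}k_x$ is a sum of $\tilde O(1)$ terms $c(x)\xi_{\nu,x}(s)\xi_{\nu',x}(t)$, with $c\lesssim1$ and $\operatorname{Av}|c(x^i)-c(x)|\lesssim h^2$. By Lemma 3,

$$\operatorname{Av}c(x^i)\xi_{\nu,x^i}(s)\xi_{\nu',x^i}(x_i)=c(x)\xi_{\nu,x}(s)\gamma_{\nu'}(x)+\tilde O(h^2h^{-2}+hh^{-1}).$$

Replacing each $\gamma_j$ by 1 adds another error $\tilde O(1)$. The sum over $j$ then telescopes:

$$h^{-4}\operatorname{Av}k_{x^i}(s,x_i)=\sum_bW_b(x)\{\xi_{b,x}(s)-\gamma_b(x)\xi_{J,x}(s)\}+\tilde O(1).$$

Since $nh_J<2$, Eq. (5) gives $\xi_{J,x}\lesssim1$. ∎

### Risk properties of the guarded estimator

Let $G_1$ be the function in Eq. (3) for $T^{(1)}$.

**Lemma 5 (Gain and loss of $T^{(1)}$).** There is an absolute constant $A_0$ such that, for all $z\in[0,1]^N$,

$$G_1(z)\ge\begin{cases}-\ell^{A_0}h^4/n,&d(z)\le1,\\-\ell^{A_0}h^8/n,&d(z)=2,\\0,&d(z)\ge3.\end{cases}$$

Moreover, $EG_1(Z)_+\ge\max_{b\in\mathcal B}\Gamma_F(\bar F_b)-o(h^4)$ uniformly over $\mathcal F_L$.

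**Proof.** Let $z$ be good. If $p(z)>\ell^2$, then $G_1(z)$ is negligible. Otherwise, convexity and Lemma 3 give

$$\begin{aligned}G_1(z)&\ge h^4\sum_b\operatorname{Av}W_b(z^i)\{2\xi_{b,z^i}(z_i)-h^4\|\xi_{b,z^i}'\|^2\}\\&=h^4\sum_bW_b(z)\{s_b(z)+\tilde O(h)\}.\end{aligned}\tag{10}$$

Terms with $s_b\ge1/(2\ell)$ are nonnegative. The others have $W_b\le e^{-\ell^2/2}$ and are negligible.

Now let $z$ not be good, and put $S=\{i:z^i\text{ is good}\}$. Write $z^{ij}$ for $z$ with two entries deleted. Substitute Eq. (4) into $\sum_j\psi_{z^j}(z_j)$. When $i,j\notin S$ and $z^{ij}$ is good, both $k_{z^{ij}}(z_i,z_j)$ and $k_{z^{ij}}(z_j,z_i)$ occur, and they cancel by antisymmetry. What remains is

$$\sum_j\psi_{z^j}(z_j)=\sum_{i\in S}\Big\{\Psi_{z^i}(z_i)-\frac1n\sum_{j\notin S}k_{z^{ij}}(z_i,z_j)\Big\}.$$

If $d(z)\ge2$, this is zero. If $d(z)=1$, then $|S|\le\ell^9$, and the sum is $\tilde O(h^4)$ by Lemma 4.

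By Lemmas 2(b) and 4, $\|\psi_x'\|^2$ is $\tilde O(h^4)$ at defect 0, $\tilde O(h^8)$ at defect 1, and zero otherwise. Hence $\operatorname{Av}\|\psi_{z^i}'\|^2$ is $\tilde O(h^4/n+h^8)$ if $d(z)=1$, is $\tilde O(h^8/n)$ if $d(z)=2$, and is zero if $d(z)\ge3$. As $h^4\le1/n$, the three bounds follow.

Let $F\in\mathcal F_L$. Each $n_{j,c+1}-n_{j,c}$ is a sum of $N$ independent variables in $\{-1,0,1\}$, with mean $O(h_j^2)$ and second moment $O(h_j)$. Since $nh_j^3\le1\le nh_j$, each exponential in $p(Z)$ has bounded mean. So $Ep(Z)=O(1/n)$, and the event

$$\Omega=\{Z\text{ is good},\ p(Z)\le n^{-1/2}\}$$

has probability $1-O(n^{-1/2})$.

An average of $r$ scores with weights proportional to $e^{\ell^3s}$ is at least their maximum minus $\ell^{-3}\log r$. Apply this to the $s_b$ and one additional score $1/\ell$. By Eq. (10), $G_1(Z)\ge h^4\{s_b(Z)-3/\ell\}$ on $\Omega$, for every $b$. By Eq. (9), $(s_b)_+\lesssim1$ on every list. Therefore $EG_1(Z)_+\ge h^4Es_b(Z)-o(h^4)$.

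Finally, $E\gamma_b(Z)=E\xi_{b,X}(X_0)$, and convexity gives $E\|\xi_{b,Z}'\|^2\le(N/n)^2E\|\xi_{b,X}'\|^2$. Also $h^8E\|\xi_{b,X}'\|^2=O(b^2+\sqrt b/n)=O(\ell^4h^4)$. Thus $h^4Es_b(Z)\ge\Gamma_F(\bar F_b)-o(h^4)$. ∎

The remaining losses are covered by *guards*, which are potentials of the form $\theta(x)\operatorname{dist}(t,x)$ with $\theta\ge0$. By Eq. (3), a guard gains

$$E\{2\theta(X)\operatorname{dist}(X_0,X)-\theta(X)^2\}.\tag{11}$$

Put $A=\max\{A_0+7,17\}$ and $D=\lceil\ell\rceil$. Let

$$\theta_0=\theta_1=\ell^Ah^4,\qquad\theta_d=\ell^A\theta_{d-1}^2\quad(2\le d\le D),\qquad\theta_d=0\quad(d>D).$$

Let $T^{(2)}$ use the guard with $\theta(x)=\theta_{d(x)}$.

Let $K(x)$ be the largest number of entries with mutual distances at least $n^{-3}$. Put $\rho_k=n^6$ if $2k>N$, and $\rho_k=4^nn^6$ otherwise. Define

$$\vartheta_{n-D}=\theta_D,\qquad\vartheta_{k-1}=\rho_k\vartheta_k^2\quad(2\le k\le n-D).$$

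Let $T^{(3)}$ use the guard with $\theta(x)=\sum_{k=1}^{n-D-1}\vartheta_k1\{K(x)\ge k\}$.

**Lemma 6 (Guards).** We have $\vartheta_1\le(2\ell^{2A}h^4)^{2^{n-2}}$ and, for every $F$,

$$\Gamma_F(T^{(2)})+\Gamma_F(T^{(3)})\ge\frac{E\theta_{d(Z)}}{n\ell^6}+\vartheta_1\{2^{-n}V(F)-n\vartheta_1\}.$$

**Proof.** The recursions give $\theta_D\le(\ell^{2A}h^4)^{2^{D-1}}$ and

$$2^{-(n-D-1)}\log\vartheta_1=\log\theta_D+\sum_{k=2}^{n-D}2^{k-1-(n-D)}\log\rho_k\le\log\theta_D+7\ell.$$

Since $\ell2^{-D}\to0$, the first assertion follows.

Put $\pi_k=P(K(X)\ge k)$ and $\mu_k=E[\operatorname{dist}(X_0,X)1\{K(X)\ge k\}]$. If $d(z)=d\le D$, Lemma 2(b,c) bounds the function $G$ of $T^{(2)}$ below by

$$\delta\theta_d-\theta_d^2-d\ell^9\theta_{d-1}^2/N\ge\theta_d/(n\ell^6),$$

where the third term is absent if $d=0$. If $d(Z)>D$, the guard vanishes unless $d(X)=D$, which implies $K(X)\ge n-D$. Hence

$$\Gamma_F(T^{(2)})\ge E\theta_{d(Z)}/(n\ell^6)-\theta_D^2\pi_{n-D}.\tag{12}$$

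We claim that $\mu_{k-1}\ge n\pi_k/\rho_k$ for $2\le k\le n$. Surround $k$ separated entries by disjoint open intervals of radius $n^{-3}/2$. If $2k>N$, one of these intervals contains only one entry of $Z$. Exchangeability then gives $\mu_{k-1}\ge n^{-3}\pi_k/(2N)$.

For general $k$, the points $X_0,\dots,X_{k-1}$ are separated with probability at least $2^{-n}\pi_k$. Given this, the interval around $X_0$ has $F$-mass at most $1/2$ with probability at least $1/k$, by symmetry. The remaining observations then avoid it with probability at least $2^{-n}$. So $\mu_{k-1}\ge4^{-n}n^{-3}\pi_k/(2k)$, and the claim follows.

The same argument with two intervals of radius $|X_0-X_1|/2$ gives $\mu_1\ge2^{-n}V(F)$, because $V(F)=E|X_0-X_1|/2$. By Eq. (11), the Cauchy–Schwarz inequality and the claim,

$$\Gamma_F(T^{(3)})\ge\sum_{k=1}^{n-D-1}(2\vartheta_k\mu_k-n\vartheta_k^2\pi_k)\ge\vartheta_1\mu_1-n\vartheta_1^2+n\theta_D^2\pi_{n-D}.$$

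Adding Eq. (12) completes the proof. ∎

The *guarded beta kernel estimator* $\tilde F_n$ is the $L^2$ projection of

$$(1-2/\ell)T^{(1)}+(T^{(2)}+T^{(3)})/\ell$$

onto the closed convex set of CDFs on [0,1]. It depends only on the data.

**Proposition 1 (MISE).** There are absolute constants $C$ and $n_0$ such that, with $\varepsilon_n=(\ell^Cn^{-4/3})^{2^{n-1}}$, the following hold.

(a) For $n\ge n_0$ and every CDF $F$ on [0,1], $\Gamma_F(\tilde F_n)\ge-\varepsilon_n$. If $V(F)\ge\sqrt{\varepsilon_n}$, then $\Gamma_F(\tilde F_n)>0$.

(b) The sequence $\tilde F_n$ satisfies Eq. (1) for every $L$.

(c) Under Assumption 1, $n^{4/3}\Gamma_F(\tilde F_n)\to\infty$.

**Proof.** Projection cannot increase the error, and the gain is concave in the estimator. By Lemma 5 and the choice of $A$, the negative part of $G_1(z)$ is at most $\theta_{d(z)}/(n\ell^7)$. Lemma 6 therefore gives

$$\Gamma_F(\tilde F_n)\ge(1-2/\ell)EG_1(Z)_++\ell^{-1}\vartheta_1\{2^{-n}V(F)-n\vartheta_1\}.$$

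This proves (a) with $C=2A+1$.

Fix $t>0$ and choose $b\in\mathcal B$ with $\sqrt b\sim th$. By Lemmas 1 and 5,

$$n^{4/3}\Gamma_F(\tilde F_n)\ge tI(F)-C_Lt^4-o(1)$$

uniformly over $\mathcal F_L$. A small $t$ gives (b). For fixed $F$, the term $C_Lt^4$ can be replaced by $o(1)$. Since $t$ is arbitrary, (c) follows. ∎

**Remark 1 (Domination).** If $F$ has a bounded density $f$, then $V(F)\ge1/(6\|f\|_\infty)$. After enlarging $n_0$, the estimator $\tilde F_n$ therefore has strictly smaller MISE than the EDF at every density bounded by $n^{2^n/4}$. No smoothness is needed, and $n_0$ does not depend on the density.

## Results and Discussion

### A lower bound for every estimator

In this section, we show that the exponent in Proposition 1 cannot be improved. The first step is that an estimator with a very small worst-case loss must stay close to the EDF.

We use the following facts (19-20). Let $Q$ be a Dirichlet process with precision $\lambda$ and continuous base distribution $H$, and take $r$ draws from $Q$. Their ties form a given partition into $k$ classes $B$ with probability $\lambda^k\prod_B(|B|-1)!/(\lambda)_r$, where $(\lambda)_r$ is the rising factorial. The values of the classes are i.i.d. from $H$. The posterior mean of $Q$ mixes $H$ and the empirical measure in the proportions $\lambda:r$.

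**Lemma 7 (Distance from the EDF).** Let $n^{-3/2}\le y\le n^{-4/3}$ and $\varepsilon=y^{2^{n-1}}$. Suppose that $T=F_n+g$, with $\|g\|\le1$, satisfies $\Gamma_P(T)\ge-\varepsilon$ for every distribution $P$ on [0,1]. Then there is an absolute constant $C$ such that $E_F\|g\|^2\le C\ell^5y$ for every $F$ with density at least $1/2$.

**Proof.** For continuous $F$ and $0\le d<n$, define a sampling law $E_{F,d}$ as follows. Choose a partition of $\{1,\dots,n\}$ into $n-d$ classes with probability $c_d^{-1}\prod_B(|B|-1)!$, and give the classes i.i.d. values from $F$. Thus $E_{F,0}=E_F$. The constant $c_d$ is the $d$th elementary symmetric function of $1,\dots,n-1$, so

$$c_{d+1}\le n^2c_d,\qquad c_{d-1}\le d\,c_d.\tag{13}$$

Let $R_d$ be the supremum of $(E_{F,d}\|g\|^2)^{1/2}$ over continuous $F$.

*Step 1: a family of priors.* Divide [0,1] into $m$ intervals $I_c$ of equal $F$-mass, and let $0<\lambda\le\ell^{-2}$. Give the masses $P(I_c)$ the Dirichlet distribution with all parameters equal to $\lambda/m$. Let the conditional distributions $Q_c=P(\cdot\mid I_c)$ be independent of each other and of the masses. Each $Q_c$ is discrete, with locations i.i.d. from $F(\cdot\mid I_c)$ and independent of its weights.

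Write the probability that $r$ draws from $Q_c$ form a given partition with $k$ classes as

$$v\,\frac{\lambda^{k-1}}{(r-1)!}\prod_B(|B|-1)!.\tag{14}$$

This defines the factor $v$. Let $n_c$ be the number of observations in $I_c$, and $m_0$ the number of empty intervals. Multiplying Eq. (14) by the Dirichlet moments shows that the marginal law of the sample is proportional to

$$\sum_dc_d(m\lambda)^{-d}E_{F,d}[m^{m_0}\Lambda\,\cdot\,],\qquad\Lambda=\prod_{c:\,n_c>0}\Big\{v_c\prod_{j=1}^{n_c-1}\Big(1+\frac{\lambda}{mj}\Big)\Big\}.$$

Here $\prod v_c\le\Lambda\le2\prod v_c$. Let $\Delta$ be the $L^2$ distance between $F_n$ and the posterior mean of the CDF of $P$. Averaging $\Gamma_P(T)\ge-\varepsilon$ over the prior gives

$$\sum_dc_d(m\lambda)^{-d}E_{F,d}\big[m^{m_0}\Lambda\{\|g\|^2-2\Delta\|g\|-\varepsilon\}\big]\le0.\tag{15}$$

The masses and the $Q_c$ remain independent under the posterior. Replacing the posterior mean masses by $n_c/n$ changes the posterior mean CDF by at most $\lambda/n$. The resulting CDF agrees with $F_n$ at the endpoints of all the $I_c$.

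We take either $m=1$ or $m=\lfloor n/\ell^2\rfloor$. Expand

$$m^{m_0}=\sum_{S\subset\{1,\dots,m\}}(m-1)^{|S|}1\{n_c=0\text{ for all }c\in S\}.$$

Conditioning $E_{F,d}$ on one of these events only replaces $F$ by another continuous distribution. Consequently,

$$E_{F,d}[m^{m_0}\|g\|]\le\omega_dR_d,\qquad\omega_d:=E_{F,d}m^{m_0}\le\{1+(m-1)e^{-(n-d)/m}\}^m.$$

If $m=1$, then $\omega_d=1$. For the other choice, $\omega_d\le2$ when $d\le n/2$, and $\omega_d\le n^n$ always.

*Step 2: samples with ties.* Let the $Q_c$ be Dirichlet processes with precision $\lambda$. Then $v=\prod_{j<r}(1+\lambda/j)^{-1}$, so $e^{-n\lambda}\le\Lambda\le2$, and $\Lambda=1$ if $m=1$. Also $\Delta\le2\lambda/n$.

Fix $d\ge1$, $Y\in\{y,2y\}$ and $a\ge1$. Suppose that $R_{d'}\le aY^{2^{d'-1}}$ for $d<d'<n$. Choose

$$\beta=Y^{2^d},\qquad\lambda=n^2\beta/m.$$

For both choices of $m$, we then have $\Lambda\ge1/e$. By Eq. (13), the coefficient of level $d+i$ in Eq. (15) is at most $\beta^{-i}$ times that of level $d$. The coefficient of level $d-i$ is at most $(dn^2\beta)^i\le2^{-i}$ times it. Moreover $\varepsilon\le\beta^{2^i}$ for $0\le i\le n-1-d$.

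Keep only the quadratic term of level $d$, and use $\|g\|\le1$ in the linear terms of the levels up to $d$. This gives

$$E_{F,d}\|g\|^2\le C\,\frac nm\,a\beta\Big\{1+\sum_{i=1}^{n-1-d}\omega_{d+i}\,\beta^{2^{i-1}-i}\Big\}\le C'\frac nm\,a\beta,\tag{16}$$

provided that $m=1$ or $d\le n/4$.

First take $m=1$, $Y=y$ and $a=n^2$. Downward induction from $d=n-1$ gives $R_d\le n^2y^{2^{d-1}}$ for all $d\ge1$. In particular, $R_d\le(2y)^{2^{d-1}}$ for $d>n/4$. Now take $m=\lfloor n/\ell^2\rfloor$, $Y=2y$ and $a=\ell^3$. A second downward induction gives

$$R_d\le\ell^3(2y)^{2^{d-1}},\qquad1\le d<n.\tag{17}$$

*Step 3: samples without ties.* Let $F$ have density at least $1/2$. Take $m=\lfloor n/\ell^2\rfloor$, $\beta=2y$ and $\lambda=n^2\beta/m$, so that $m^{-1/2}\le\lambda\le\ell^{-2}$. The Dirichlet process no longer keeps $\Lambda$ bounded below, so we change the law of the $Q_c$.

For $k\ge1$ and $j\ge0$, put

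$$q_{k,j}=\frac{\lambda^j}{j!}\prod_{i=0}^{j-1}\frac{k+j}{k+i}\le\frac{(e\lambda)^j}{j!}.$$

The map $(u_k)\mapsto(1-\sum_{j\ge1}q_{k,j}u_{k+j})$ is a contraction of $[0,1]^{\mathbb N}$ in the supremum norm. Let $(u_k)$ be its fixed point, and set

$$w_k=\frac{\lambda^{k-1}k^k}{(k-1)!\,k!}\,u_k.$$

The fixed point equation says that

$$\sum_{M\ge k}w_M\frac{M!}{(M-k)!\,M^k}=\frac{\lambda^{k-1}}{(k-1)!},\qquad k\ge1.\tag{18}$$

The case $k=1$ shows that $(w_M)$ is a probability distribution. Let $Q_c$ be uniform on $M$ atoms, with $M$ drawn from it.

By Eq. (18), $v=1$ for a partition without ties. For $r$ draws with $k$ classes,

$$v\le\frac{(r-1)!}{(k-1)!\,k^{r-k}}\le(r-k)!.$$

Thus $\Lambda\ge1$ at level 0, and $\Lambda\le2\,d!$ at level $d$.

Given these draws, the probability of $M=k+j$ is proportional to $q_{k,j}u_{k+j}(k+j)^{k-r}$. The last factor is nonincreasing in $j$, so $M-k$ has posterior mean $O(\lambda)$. The posterior mean of $Q_c$ is therefore within $O(\lambda/k)$, in total variation, of the uniform distribution on the observed values.

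It follows that the posterior mean CDF differs from $F_n$ by $O(\lambda/n)$ on intervals without ties, and by $O(d/n)$ on the others. There are at most $d$ of the latter, each of length at most $2/m$. Since $m^{-1/2}\le\lambda$, we obtain $\Delta\le C(1+d)^2\lambda/n$. Now Eqs. (15) and (17) give, as in Eq. (16),

$$E_F\|g\|^2\le C\ell^5\beta\Big\{1+\sum_{i=1}^{n-1}i!\,(1+i)^2\omega_i\,\beta^{2^{i-1}-i}\Big\}\le C'\ell^5y.\qquad∎$$

**Proposition 2 (Unavoidable loss).** Let $T_n$ be any sequence of estimators satisfying Eq. (1) for some $L>0$. Then, for all large $n$,

$$\sup_F\{-\Gamma_F(T_n)\}\ge(\ell^{-8}n^{-4/3})^{2^{n-1}},$$

even when the supremum is restricted to CDFs satisfying Assumption 1.

**Proof.** Truncating $T_n$ to [0,1] cannot reduce its gain, so we may assume that $g=T_n-F_n$ has $\|g\|\le1$. Put $y=\ell^{-8}h^4$. Suppose that the restricted supremum is less than $y^{2^{n-1}}$ for infinitely many $n$, and consider only these $n$.

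Let $U_1,\dots,U_n$ be i.i.d. with a smooth density compactly supported in (0,1). Put $g_\eta(x)=Eg((1-\eta)x+\eta U)$. Perturbing the observations in this way turns any distribution into one satisfying Assumption 1. It moves both the CDF and the EDF by at most $\sqrt\eta$ in $L^2$. By Jensen's inequality, the worst-case loss of $F_n+g_\eta$ over all distributions exceeds the restricted supremum by at most $4\sqrt\eta$.

Lemma 7 therefore applies to $g_\eta$ for small $\eta$. As $\eta\to0$, $g_\eta\to g$ in $L^2([0,1]^{n+1})$. Hence

$$E_F\|g\|^2\le C\ell^{-3}h^4\quad\text{whenever }1/2\le f\le2.\tag{19}$$

Let $r=\lceil1/h\rceil$ and $\phi_j(u)=\sqrt2\cos(\pi ju)$. Draw a density $f\propto\exp(\sum_{j=1}^r\alpha_j\phi_j)$, with independent $\alpha_j\sim N(0,\sigma_j^2)$ and $\sigma_j^{-2}=j^2r\ell^2$. Then $(\log f)'$ is a Gaussian trigonometric polynomial of degree $r$, with pointwise variance $O(\ell^{-2})$. Its supremum norm is at most twice its maximum modulus on a grid of $O(r)$ points. So, outside an event of probability $O(re^{-c_L\ell^2})$, we have $F\in\mathcal F_L$ and $1/2\le f\le2$.

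Integration by parts in the posterior density gives, for $j\le r$,

$$E\Big[\int\phi_j\,d(F_n-F)\,\Big|\,X\Big]=\frac{E[\alpha_j\mid X]}{n\sigma_j^2}.$$

A difference $H$ of two CDFs satisfies $\|H\|^2=\sum_{j\ge1}(\pi j)^{-2}(\int\phi_j\,dH)^2$. By Jensen's inequality,

$$E\|E[F\mid X]-F_n\|^2\le\sum_{j\le r}\frac1{n^2j^2\sigma_j^2}+\sum_{j>r}\frac2{nj^2}\le C\ell^2h^4.$$

Together with Eq. (19) and the Cauchy–Schwarz inequality, this yields

$$E\,\Gamma_F(T_n)\le2E\langle g,E[F\mid X]-F_n\rangle=O(\ell^{-1/2}h^4).$$

Since $\Gamma_F\ge-1$ always, Eq. (1) makes the left side at least $ch^4$ for some $c>0$. This is a contradiction. ∎

**Corollary 1 (Exact exponent).** Fix $L>0$. Among sequences of estimators satisfying Eq. (1), the least attainable worst-case excess of MISE over the EDF is

$$n^{-(2/3+o(1))\,2^n}.$$

It is attained by $\tilde F_n$, without knowledge of $L$.

**Proof.** Combine Propositions 1 and 2. ∎

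### Comparison with the BTKE

Under Assumption 1 with $f'\not\equiv0$, maximizing the expansion in Lemma 1 gives the optimal gain of (7),

$$\frac34I(F)^{4/3}\Big\{\int_0^1u^2(1-u)^2f'(u)^2\,du\Big\}^{-1/3}n^{-4/3}.$$

By Proposition 1(c), the ratio of the gain of $\tilde F_n$ to this quantity tends to infinity. That part of the improvement is the familiar effect of bias reduction. The main difference lies in the worst case. With a deterministic bandwidth of order $n^{-2/3}$, the BTKE loses an amount of order $n^{-1/3}$ near a point mass at $1/2$. The guarded estimator loses only $n^{-(2/3+o(1))2^n}$, which is the least possible exponent.

The results have two limitations. First, they concern the gain $n^{-4/3}$ attached to Assumption 1. We do not claim to match higher-order methods at smoother distributions, or to determine the loss that their larger gains require. Second, the logarithmic factors were chosen to simplify the proofs, and they make $n_0$ very large. The estimator shows what is attainable and is not tuned for practical sample sizes.

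## References

1. Read RR. The asymptotic inadmissibility of the sample distribution function. Annals of Mathematical Statistics. 1972;43(1):89-95.
2. Azzalini A. A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika. 1981;68(1):326-8.
3. Tenreiro C. Boundary kernels for distribution function estimation. REVSTAT. 2013;11(2):169-90.
4. Leblanc A. On estimating distribution functions using Bernstein polynomials. Annals of the Institute of Statistical Mathematics. 2012;64:919-43.
5. Lafaye de Micheaux P, Ouimet F. A study of seven asymmetric kernels for the estimation of cumulative distribution functions. Mathematics. 2021;9(20):2605.
6. Lyu G, Ouimet F, Feng C. Asymptotic properties of the multivariate Szász-Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178. 2026.
7. Mansouri B, Rastin A, Mombeni HA. Beta kernel estimator for a cumulative distribution function with bounded support. Journal of Sciences, Islamic Republic of Iran. 2023;34(4):349-61.
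8. Chen SX. Beta kernel estimators for density functions. Computational Statistics & Data Analysis. 1999;31(2):131-45.
9. Golubev GK, Levit BY. On the second order minimax estimation of distribution functions. Mathematical Methods of Statistics. 1996;5:1-31.
10. Janssen P, Swanepoel J, Veraverbeke N. Modifying the kernel distribution function estimator towards reduced bias. Statistics. 2007;41(2):93-103.
11. Chacón JE, Monfort P, Tenreiro C. Fourier methods for smooth distribution function estimation. arXiv:1305.2476. 2013.
12. Cohen MP, Kuo L. The admissibility of the empirical distribution function. Annals of Statistics. 1985;13(1):262-71.
13. Brown LD. Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. Annals of Statistics. 1988;16(4):1567-93.
14. Yu Q. Inadmissibility of the empirical distribution function in continuous invariant problems. Annals of Statistics. 1989;17(3):1347-59.
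15. Muandet K, Sriperumbudur B, Fukumizu K, Gretton A, Schölkopf B. Kernel mean shrinkage estimators. arXiv:1405.5505. 2014.
16. Bowman A, Hall P, Prvan T. Bandwidth selection for the smoothing of distribution functions. Biometrika. 1998;85(4):799-808.
17. Leung G, Barron AR. Information theory and mixing least-squares regressions. IEEE Transactions on Information Theory. 2006;52(8):3396-410.
18. Good IJ. The population frequencies of species and the estimation of population parameters. Biometrika. 1953;40:237-64.
19. Ferguson TS. A Bayesian analysis of some nonparametric problems. Annals of Statistics. 1973;1(2):209-30.
20. Antoniak CE. Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. Annals of Statistics. 1974;2(6):1152-74.
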